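# Analyzing Risk Factors When Death Is Not at Random: Identifying and Estimating Shift Effects from Pairs of Patients in the Same Hospital

Claude

*Autonomous unpublished manuscript*

## Summary

Shen et al. analyze monthly recovery outcomes of patients nested in hospitals. They remove unmeasured hospital effects as a nuisance and assume that outcomes truncated by death are missing at random. We show that the hospital effects can take the place of this assumption. Suppose that discrete risk factors shift a continuous outcome trajectory within each hospital. Let death depend arbitrarily on the patient's risk factors and past and current outcomes, but not otherwise on the hospital. Under positivity conditions, two patients per hospital identify the shift for every such death mechanism if and only if the likelihood ratios between hospitals have no nonzero period. No observed shadow variable, completeness condition, or parametric model is needed, and two latent hospital classes can suffice. With smooth outcome densities and survival probabilities locally bounded below, the shift then has a root-$N$, asymptotically normal estimator. We also give conditions under which additive hospital effects identify the mean recovery curve. In a two-month Gaussian model where they do not, we determine the width of the identified set up to a constant factor.

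## 1 Introduction

Many older adults die in the months after a hip fracture, which complicates any study of their recovery. In the Medicare cohort of Shen et al. [1], about a quarter of 16,562 patients with dementia died within six months of discharge. These patients came from 2,268 hospitals, whose unmeasured characteristics may affect both case mix and outcomes. The Omni estimator of [1] profiles out one intercept per hospital and weights survivors by inverse probabilities from a model for death.

The weights rely on the assumption of missing at random (MAR). This assumption fails if a patient deteriorates and dies within the same month, so that the outcome is missing not at random (MNAR). In general, observed data cannot settle the choice between MAR and MNAR [2]. The model in [1], however, has a special feature: the hospital affects the outcome but has no separate effect on death. A patient's outcome therefore predicts the outcomes of other patients in the same hospital, and death does not distort that prediction. We ask whether this feature makes MAR unnecessary.

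The closest literature uses a shadow variable, which is associated with the outcome and excluded from the missingness model. The standard nonparametric results require completeness [3,4] or a condition on the range of a conditional expectation operator [5]. These conditions typically fail for a continuous outcome when hospitals fall into a few latent classes, as [1] suggests they do. Moreover, the classes are unobserved and confounded with the risk factors, and the risk factors cannot be excluded from the death model.

In this article, we use a symmetry of the dependence between two patients in the same hospital. For risk factors that shift the outcome distribution, Theorem 1 gives a necessary and sufficient condition for identification under every death mechanism of the kind just described. Theorem 2 shows that the same condition, with smoothness and local positivity, gives root-$N$ inference. Theorems 3 and 4 treat the mean recovery curve under additive hospital effects.

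Section 2 presents the model, earlier methods, and our results. Section 3 evaluates an example exactly, and Section 4 discusses limitations. The proofs are in the Supplementary Material that follows.

## 2 Method

### 2.1 Notation

Hospitals $i=1,\dots,N$ are independent and identically distributed (i.i.d.). Hospital $i$ has characteristics $U_i$ of arbitrary dimension. They include its size $n_i$, which may therefore be informative, and are otherwise unobserved.

Given $U_i$, patients $j=1,\dots,n_i$ are i.i.d. copies of $(X,Y,R)$. The risk profile $X$ takes finitely many values and is always observed. The trajectory is $Y\in\mathbb R^K$, and the survival indicators satisfy $1=R_0\ge R_1\ge\dots\ge R_K$. We observe $Y_k$ when $R_k=1$. Write $O_{ij}$ for a patient's observed data, $\bar y_k=(y_1,\dots,y_k)$, and $\mathbf 1$ for a vector of ones.

We make three assumptions throughout.

**(i)** $Y=\mu(X)+e$. Given $U$, the residual $e$ is independent of $X$ and has a positive density $f_U$ on $\mathbb R^K$.

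**(ii)** $\Pr(R_k=1\mid R_{k-1}=1,Y,X,U)=\lambda_k(\bar Y_k,X)>0$ for unknown measurable functions $\lambda_k$.

**(iii)** Almost surely, $n_i\ge2$ and $\Pr(X=x\mid U)>0$ for every profile $x$.

Assumption (ii) allows dependence on the current, possibly unobserved outcome, as in [6], but with no link function. Even the first outcome may be missing. Hospitals with one patient can be discarded, since this changes only the law of $U$. Put $\Lambda_k=\lambda_1\cdots\lambda_k$, and let $f_{U,k}$ be the density of $\bar e_k$ given $U$.

Label any two profiles $1$ and $0$. Our main target is
$$d=\mu(1)-\mu(0)\in\mathbb R^K .$$
As in [1], it refers to the cohort without truncation. When $\mu(x)=x\beta$, such contrasts give the risk-factor coefficients and their interactions with month. The outcome model of [1], with i.i.d. residual vectors, is the special case
$$f_U(e)=f(e-\theta\mathbf 1),\qquad \theta=\theta(U),\qquad \int e f(e)\,de=0. \tag{1}$$
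Two models are *equivalent* if they give the same law for a hospital's observed data.

### 2.2 Existing method

**Weighting.** Inverse probability weighting [7], and hence Omni, requires MAR. Skinner and D'Arrigo [8] allow nonresponse to depend on a cluster effect, but not further on the missing outcome. Their setting is complementary to ours.

**Shadow variables with a parametric component.** Brown [9] and Tang et al. [10] use the fact that selection on an outcome preserves the law of other variables given that outcome. They model the outcome parametrically. Wang et al. [11] model the missingness probability instead.

**Nonparametric shadow variables.** D'Haultfœuille [3] identifies the full law under completeness. The self-censoring model of Li et al. [4] is the closest to ours. It lets incomplete outcomes serve as shadow variables for one another, again under completeness. Li, Miao and Tchetgen Tchetgen [5] replace completeness by a representer equation for mean functionals, and Díaz [12] uses related bridge equations for longitudinal data. Without completeness, Zuo et al. [13] identify a null effect when treatment is excluded from the missingness model, and Chen et al. [14] obtain bounds.

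We use the shift structure in (i) in place of these conditions. This gives point identification of effects that need not be null, for risk factors that may affect death arbitrarily.

### 2.3 Proposed method

Consider the first two patients of a hospital, and the event that their profiles are $1$ and $0$. Let $\kappa>0$ be its probability and $\nu$ the law of $U$ given the event. By (iii), $\nu$ has the same null sets as the law of $U$.

Let $q_{1k}(y)$ be the subdensity for this event to occur and for the first patient to survive month $k$ with outcomes $y\in\mathbb R^k$, whatever happens to the second. Define $q_{0k}(y')$ likewise for the second patient, and $q_k(y,y')$ for both. All three are determined by the observed law. Put
$$m_k(e)=\int f_{U,k}(e)\,d\nu,\qquad v_k(U,e)=\frac{f_{U,k}(e)}{m_k(e)},\qquad C_k(e,e')=\int v_k(U,e)v_k(U,e')\,d\nu .$$
Then $q_{xk}(y)=\kappa\Lambda_k(y,x)m_k\{y-\bar\mu_k(x)\}$ for $x=0,1$. The joint subdensity contains the same two survival factors, so
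$$D_k(y,y'):=\frac{q_k(y,y')}{q_{1k}(y)q_{0k}(y')}=\kappa^{-1}C_k\{y-\bar\mu_k(1),\,y'-\bar\mu_k(0)\}. \tag{2}$$
Death has cancelled. This is the invariance of a pair correlation function under independent thinning [15].

By (2), the kernel $D_k(y+\bar d_k,y')$ is symmetric. We propose to find $d$ as the shift that restores symmetry. Related uses of symmetry and alignment appear in censored panels [16] and curve comparison [17]. The difficulty is to rule out other shifts when the law of $f_U$ is unrestricted.

Call $t\in\mathbb R^k$ a *period at month $k$* if $v_k(U,e+t)=v_k(U,e)$ almost everywhere. Equivalently, $f_{U,k}(e+t)/f_{U,k}(e)$ does not depend on $U$. Adding a period to a trajectory never changes what it says about the hospital. Define
$$\mathcal T=\{t\in\mathbb R^K:\ \bar t_k\text{ is a period at month }k\text{ for every }k\le K\}.$$

**Lemma 1.** *If the kernel $C_k(e+t,e')$ is symmetric almost everywhere, then $2t$ is a period at month $k$. If it is also positive semidefinite, then $t$ is a period at month $k$.*

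**Theorem 1.** *Assume (i)–(iii).*

*(a) Every equivalent model satisfying (i)–(iii) has its contrast in $d+\mathcal T$.*

*(b) For each $t\in\mathcal T$, there is a death mechanism satisfying (ii) under which the given law of $(U,X,Y)$ is equivalent to a model with contrast $d+t$. If $t_1=0$, both models can have $\lambda_1\equiv1$.*

*Thus $d$ is identified under every death mechanism satisfying (ii) if and only if $\mathcal T=\{0\}$.*

Part (a) uses only two patients per hospital. The models in part (b) remain equivalent even if $U$ is observed. Hence neither larger hospitals nor measurement of the confounders would weaken the condition.

**Corollary 1.** *In model (1), let $\theta$ be nonconstant and $f$ be a nonsingular Gaussian density. Let $\rho_k$ be the sum of the coefficients in the regression of coordinate $k$ on the earlier coordinates under $f$. Then $\mathcal T=\{0\}$ if and only if $\rho_k\ne1$ for $k=2,\dots,K$.*

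This covers all nonsingular exchangeable and stationary first-order autoregressive covariances, even when $\theta$ takes only two values. It excludes random-walk residuals.

To construct an estimator, fix a compact set $B\subset\mathbb R^K$ with $d$ in its interior. For each $k$, take a smooth, compactly supported, nonnegative, nonzero function on $\mathbb R^k$. List all its rationally translated and rescaled copies as $w_{k1},w_{k2},\dots$, omitting any that is a linear combination of earlier ones. We use the first $L$.

Let $I_k$ be a cube containing their supports and the translates of those supports by $\bar b_k$, $b\in B$. Divide $I_k$ into congruent cubes with side of order $h$. Let $p_k$ be the vector of orthonormal tensor Legendre polynomials on these cells, of degree less than $r$ in each coordinate, extended by zero.

For a function $g$ of two patients' data, define
$$\mathbb E_i g=\frac1{n_i(n_i-1)}\sum_{j\ne j'}1(X_{ij}=1,X_{ij'}=0)\,g(O_{ij},O_{ij'}),\qquad \hat{\mathbb E}g=\frac1N\sum_i\mathbb E_i g .$$
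Let $P_1$ and $P_0$ be the values of $R_kp_k(\bar Y_k)$ for the first and second patient of a pair. With $\hat S_x=\hat{\mathbb E}P_xP_x^T$ and $\hat M=\hat{\mathbb E}P_1P_0^T$, the least-squares density-ratio estimate [18] has the closed form
$$\hat D_k(y,y')=p_k(y)^T\hat S_1^{-1}\hat M\hat S_0^{-1}p_k(y').$$
For $k\le K$ and $l<l'\le L$, measure the asymmetry left by a shift $b$ through
$$\hat\Psi_{kll'}(b)=\iint\hat D_k(y,y')\{w_{kl}(y-\bar b_k)w_{kl'}(y')-w_{kl'}(y-\bar b_k)w_{kl}(y')\}\,dy\,dy'. \tag{3}$$
The estimator $\hat d$ minimizes $\|\hat\Psi(b)\|^2$ over $B$. Neither hospital effects nor death probabilities are estimated.

### 2.4 Asymptotic properties

We add two regularity conditions.

**(iv)** Each $q_{xk}$ is bounded above and away from zero on compact sets. Each $C_k$ is $r$ times continuously differentiable, for an integer $r>K$.

**(v)** $Nh^{2K}\to\infty$ and $Nh^{2r}\to0$.

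The $\lambda_k$ need not be continuous. In the Gaussian case of (1), condition (iv) holds for every law of $\theta$ whenever the $\lambda_k$ are locally bounded away from zero.

Let $\Psi$ be (3) with $D_k$ in place of $\hat D_k$, and put $G=\partial\Psi(d)/\partial b^T$. Mark the second patient of a pair by a prime. For test functions $w,w'$, set
$$g_k[w,w']=AA'-A\int D_k(\bar Y_k,y')w'(y')\,dy'-A'\int D_k(y,\bar Y'_k)w(y)\,dy, \tag{4}$$
where $A=R_k(w/q_{1k})(\bar Y_k)$ and $A'=R'_k(w'/q_{0k})(\bar Y'_k)$. Let $\mathbf g$ have entries
$$g_k[w_{kl}(\cdot-\bar d_k),w_{kl'}]-g_k[w_{kl'}(\cdot-\bar d_k),w_{kl}],$$
and put $\Omega=\operatorname{var}(\mathbb E_i\mathbf g)$.

**Theorem 2.** *Assume (i)–(v) and $\mathcal T=\{0\}$. There is a finite $L_0$, not depending on the death mechanism, such that for every fixed $L\ge L_0$,*
$$\sqrt N(\hat d-d)\ \xrightarrow{d}\ \mathcal N(0,V),\qquad V=(G^TG)^{-1}G^T\Omega G(G^TG)^{-1}.$$
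*The matrix $V$ is positive definite, and the plug-in estimator below is consistent for it.*

To estimate $V$, replace $d$ by $\hat d$, $D_k$ by $\hat D_k$, and each ratio $w/q_{xk}$ by $p_k^T\hat S_x^{-1}\int p_kw$. Estimate $\Omega$ by the sample covariance across hospitals.

**The recovery curve.** Contrasts do not determine the common trend over months. To study it, call a model *additive* if it satisfies (i)–(iii) and (1), with $\lambda_1\equiv1$ and the normalization $\mu_1(0)=0$. Its recovery curve is $\mu(0)$.

**Theorem 3.** *Consider an additive model in which $\theta$ is nonconstant and the first marginal of $f$ has a moment generating function finite near zero. Suppose that, for every $x$ and $y$, $\Lambda_K(y+s\mathbf 1,x)\to1$ as $s\to+\infty$ or as $s\to-\infty$. Then every equivalent additive model has the same $\mu$ and, almost everywhere, the same $f$ and $\lambda_k$.*

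The limit holds for a logistic MAR model with a common nonzero coefficient on the previous outcome, the form used in [1]. Such a model has no MNAR counterpart in the additive class. The argument is one of identification at infinity [20], iterated along an orbit in the spirit of [21]. The tail condition is imposed only on the true model.

When mortality is bounded away from zero, identification can fail by an amount that we can quantify.

**Theorem 4.** *Consider an additive model with $K=2$ and Gaussian $f$, with common variance $\sigma^2$ and correlation $0\le\rho<1$. Suppose that $\theta$ takes exactly two values, a distance $\delta\in(0,\sigma]$ apart, and that $\lambda_2\le1-\eta$ for some $\eta\in(0,1)$. Let $\mathcal I$ be the set of values of $\tilde\mu_2(0)-\mu_2(0)$ over all equivalent additive models, Gaussian or not. Then*
$$[-\eta\omega,\eta\omega]\subseteq\mathcal I\subseteq[-5\omega,5\omega],\qquad \omega=\frac{\pi\sigma^2(1+\rho)}{\delta}\exp\left\{-\frac{\pi^2\sigma^2}{(1-\rho)\delta^2}\right\}.$$
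*If $\theta$ is instead constant, then $\mathcal I=\mathbb R$.*

The identified set therefore shrinks to a point as the two classes approach each other, yet it is the whole line when they coincide. The lower bound uses a periodic perturbation of the kind that makes the lognormal law moment-indeterminate [22].

## 3 Exact evaluation

### 3.1 Data generation

The following values are population calculations; no simulation or patient data are used. Take an additive model with $K=2$ and two patients per hospital. Let $U=\theta$ and $X$ be independent fair Bernoulli variables. Let $f$ be Gaussian with $\sigma=1$ and $\rho=1/2$.

For profile $0$, set $\lambda_2=0.7$. For profile $1$, let $M_2$ be the conditional median of $Y_2$ given $(Y_1,X)$. Set $\lambda_2=0.9$ if $Y_2>M_2$, and $\lambda_2=0.5$ otherwise. Overall mortality is 30%.

### 3.2 Result assessment

Survival given $(Y_1,X)$ has constant probability $0.7$, so a logistic model for death on these variables fits exactly. For profile $1$, however, $\lambda_2/0.7=1+(2/7)\operatorname{sign}(Y_2-M_2)$. The inverse-probability-weighted contrast at month 2 thus has asymptotic bias
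$$\tfrac27E(|Y_2-M_2|\mid X=1)\ \ge\ \tfrac27\sqrt{3/4}\sqrt{2/\pi}\ >\ 0.19 .$$
The first inequality holds because $Y_2-M_2$ has an independent $\mathcal N(0,3/4)$ summand.

Treating the other patient as an ordinary shadow variable does not resolve the problem. Given $(X,Y_1)$, the conditional mean of any function of that patient's data is affine in $\Pr(\theta=1\mid X,Y_1,Y_2)$. The relevant operator has rank at most two, so completeness fails. These conditional means are also bounded in $Y_2$, so the representer equation of [5] has no solution for the mean.

In contrast, Corollary 1 and Theorem 2 show that $\hat d$ is root-$N$ consistent. For the recovery curve, Theorem 4 gives $\omega\approx1.26\times10^{-8}$. The curve is not identified, but every equivalent additive model places it within $6.4\times10^{-8}$ of the truth.

## 4 Discussion

Unmeasured hospital differences carry information about outcomes lost to death. For shift effects under (i)–(iii), aperiodicity is exactly what is needed to use this information without any further assumption on death.

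Several limitations remain. First, the hospital must have no direct effect on death, although it may affect outcomes and case mix very generally. Second, (i) is a shift of the whole distribution, which is stronger than a model for the mean. Its positive density is an idealization for a bounded count such as days at home. Third, Theorem 2 is pointwise, $L_0$ is not explicit, and we do not claim efficiency. We expect large samples to be needed when $K$ is large or hospitals differ little. Finally, Theorems 3 and 4 concern identification only, and a narrow identified set need not give a short confidence interval.

## Supplementary Material

### S1 Proof of Lemma 1

Drop the index $k$. Positive semidefiniteness means that the quadratic form is nonnegative whenever it converges absolutely.

Since $C$ is symmetric, the hypothesis says $C(e+t,e')=C(e,e'+t)$ almost everywhere. Translations preserve null sets, so for all integers $j,l$,
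$$C(e+jt,e'+lt)=C\{e+(j+l)t,e'\}\quad\text{a.e.} \tag{5}$$
We have $\int v(U,e')m(e')\,de'=1$, and $\int v(U,e)\,d\nu=1$ for almost every $e$. Tonelli's theorem gives
$$\iint C(e+jt,e')m(e)m(e')\,de\,de'=1\qquad(j\in\mathbb Z). \tag{6}$$

For measurable $g$ with $|g|\le1$, define
$$W_j(U)=\int v(U,e+jt)g(e)m(e)\,de .$$
By (5) and (6), first with $g=1$ and then by domination, $W_j\in L^2(\nu)$ and $\langle W_j,W_l\rangle=a_{j+l}$ for a sequence with $|a_j|\le1$. Hence
$$a_{2j+2}-2a_{2j}+a_{2j-2}=\|W_{j+1}-W_{j-1}\|^2\ge0 .$$
A bounded convex sequence on $\mathbb Z$ is constant. Therefore $W_{j+1}=W_{j-1}$ for every $j$.

Let $g$ range over the indicators of rational rectangles. For $\nu$-almost every $U$, the identities $W_2=W_0$ show that the finite measures $v(U,e+2t)m(e)\,de$ and $v(U,e)m(e)\,de$ agree. Since $m>0$, $2t$ is a period.

Now suppose that the shifted kernel is positive semidefinite. Apply its quadratic form to $g(e)m(e)-g(e+t)m(e+t)$. It converges absolutely by (5) and (6). Since $W_{-1}=W_1$,
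$$0\le\langle W_1-W_0,\,W_0-W_{-1}\rangle=-\|W_1-W_0\|^2 .$$
Thus $W_1=W_0$ for every $g$, and $t$ is a period. ∎

### S2 Proofs of Theorem 1 and Corollary 1

(a) Suppose an equivalent model has contrast $d+t$. Applying (2) to that model shows that $D_k(y+\bar d_k+\bar t_k,y')$ is a Gram kernel of nonnegative functions. It is symmetric, and positive semidefinite by Fubini's theorem. Applying (2) to the true model shows that $C_k(e+\bar t_k,e')$ has the same properties. Lemma 1 gives $t\in\mathcal T$.

(b) For $t\in\mathcal T$, the ratio $H_k(e)=f_{U,k}(e-\bar t_k)/f_{U,k}(e)$ is almost everywhere positive, finite, and free of $U$. Put $H_0=1$, and evaluate $H_k$ at $e=\bar y_k-\bar\mu_k(1)$. For profile $1$, set
$$\lambda_k=\min(1,H_k/H_{k-1}),\qquad \tilde\lambda_k=\min(1,H_{k-1}/H_k),\qquad \tilde\mu(1)=\mu(1)+t .$$
Let the two models agree in all other respects. Then $\Lambda_k=H_k\tilde\Lambda_k$, so
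$$\tilde\Lambda_k f_{U,k}(e-\bar t_k)=\Lambda_kf_{U,k}(e).$$
These survivor subdensities determine the law of $O$ given $(U,X)$, because the subdensities for deaths follow by marginalizing and subtracting. The models are therefore equivalent. If $t_1=0$, then $H_1=1$ and $\lambda_1=\tilde\lambda_1=1$. ∎

For the corollary, let $\Sigma_k$ be the covariance of the first $k$ coordinates under $f$. The ratio $f_{U,k}(e+\bar t_k)/f_{U,k}(e)$ depends on $U$ only through the factor $\exp(\theta\mathbf 1^T\Sigma_k^{-1}\bar t_k)$. So $\mathcal T$ is the solution set of the triangular system
$$\mathbf 1^T\Sigma_k^{-1}\bar t_k=0,\qquad k=1,\dots,K.$$
Its $k$th diagonal entry is $(1-\rho_k)/s_k^2$, where $s_k^2$ is the residual variance of the regression and $\rho_1=0$. ∎

### S3 Proof of Theorem 2

Absorb $\mu(0)$ into $e$.

**Step 1: finitely many equations identify $d$.** By (2),
$$\kappa\Psi_{kll'}(d+t)=\iint\{C_k(e+\bar t_k,e')-C_k(e,e'+\bar t_k)\}w_{kl}(e)w_{kl'}(e')\,de\,de' .$$
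The kernel in braces is continuous and antisymmetric. If the integrals vanish for all $k$ and all $l<l'$, the kernels vanish. Lemma 1 then gives $2t\in\mathcal T$, so $t=0$.

Suppose next that all derivatives at $t=0$ in some direction $u$ vanish. The derivatives of $C_k$ along $\bar u_k$ in its first and second arguments then agree. Hence $C_k\{e+s\bar u_k,e'+(1-s)\bar u_k\}$ is constant in $s$. Comparing $s=0$ and $s=1$ gives $u=0$, as before.

Some finite set of equations therefore has a Jacobian of rank $K$, and $d$ is its only zero in an open neighborhood. The rest of $B$ is compact, so it is covered by finitely many of the open sets $\{\Psi_{kll'}\ne0\}$. For all $L$ at least some $L_0$, the matrix $G$ thus has rank $K$ and $d$ is the only zero of $\Psi$ in $B$. By (2), $L_0$ does not involve the $\lambda_k$.

**Step 2: matrix bounds.** This step and the next follow standard series arguments [19]. Fix $k$ and drop it from the notation. Let $J\asymp h^{-k}$ be the length of $p$, so that $\sup\|p\|^2=O(J)$ and $J^2/N\to0$. Write $\mathbb Eg=E(\mathbb E_ig)$, $S_x=\mathbb EP_xP_x^T$, and $M=\mathbb EP_1P_0^T$.

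By (iv), the eigenvalues of $S_x$ are bounded above and away from zero, and $\|M\|_{\rm op}=O(1)$. Since $\mathbb E_i$ has total weight at most one, Jensen's inequality gives
$$E\|(\hat{\mathbb E}-\mathbb E)g\|^2\le N^{-1}\mathbb E\|g\|^2 . \tag{7}$$
Let $\Delta$ be any of $\hat S_x-S_x$, $\hat M-M$, or $(\hat M-M)^T$. For deterministic $z$ of bounded norm, (7) yields
$$\|\Delta\|_F=O_p(J/\sqrt N)=o_p(1),\qquad \|\Delta z\|=O_p(\sqrt{J/N}). \tag{8}$$
In particular, $\hat S_x$ is invertible with probability tending to one, and $\|\hat S_x^{-1}\|_{\rm op}=O_p(1)$.

Let $\Pi_x$ be the projection onto the span of $p$ in $L^2(I,q_x)$. It acts cell by cell. Equivalence of norms for polynomials on a cube shows that it is bounded on $L^\infty$, uniformly in $h$. It also converges strongly to the identity in $L^2$. Taylor expansion on each product cell gives, uniformly on $I\times I$,
$$p(y)^TS_1^{-1}MS_0^{-1}p(y')=(\Pi_1\otimes\Pi_0)D(y,y')=D(y,y')+O(h^r). \tag{9}$$
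By (8), (9), and orthonormality, $\|\hat D-D\|_{L^2(I\times I)}=o_p(1)$. Hence $\hat\Psi$ and its derivative converge uniformly on $B$ in probability, and $\hat d$ is consistent.

**Step 3: linearization.** Fix bounded $w,w'$ supported in $I$. Define
$$\gamma_1=S_1^{-1}\!\int pw,\qquad \gamma_0=S_0^{-1}\!\int pw',\qquad z_1=S_1^{-1}M\gamma_0,\qquad z_0=S_0^{-1}M^T\gamma_1 .$$
These vectors have bounded norms. Hats denote their sample versions, so $\iint\hat Dww'=\hat\gamma_1^T\hat M\hat\gamma_0$.

From $\hat S_x\hat\gamma_x=S_x\gamma_x$ and (8), we get $\|\hat\gamma_x-\gamma_x\|=O_p(\sqrt{J/N})$ and
$$S_x(\hat\gamma_x-\gamma_x)=-(\hat S_x-S_x)\hat\gamma_x .$$
Expanding the product and applying (8) to each second-order term gives
$$\hat\gamma_1^T\hat M\hat\gamma_0-\gamma_1^TM\gamma_0=(\hat{\mathbb E}-\mathbb E)g_h+O_p(J/N),$$
where
$$g_h=(\gamma_1^TP_1)(\gamma_0^TP_0)-(\gamma_1^TP_1)(z_1^TP_1)-(\gamma_0^TP_0)(z_0^TP_0).$$
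Here
$$p^T\gamma_1=\Pi_1(w/q_1),\qquad p^Tz_1=\Pi_1\!\int D(\cdot,y')q_0(y')\{\Pi_0(w'/q_0)\}(y')\,dy',$$
and symmetrically for the other patient. Thus $g_h$ is uniformly bounded and converges in $L^2(\mathbb E)$ to (4). By (7), (9), and (v),
$$\iint(\hat D-D)ww'=(\hat{\mathbb E}-\mathbb E)g[w,w']+o_p(N^{-1/2}).$$
The central limit theorem across hospitals gives $\sqrt N\hat\Psi(d)\to\mathcal N(0,\Omega)$. The first-order condition for $\hat d$ and a mean-value expansion then give
$$\hat d-d=-(G^TG)^{-1}G^T\hat\Psi(d)+o_p(N^{-1/2}).$$

**Step 4: the variance.** By (8), we also have $\|\hat z_x-z_x\|=O_p(\sqrt{J/N})$. Replacing $d$ by $\hat d$ changes $\int pw$ by $O_p(N^{-1/2})$ in norm, by Bessel's inequality. The plug-in version of (4) therefore differs from $g_h$ by $O_p(J/\sqrt N)=o_p(1)$ uniformly. Together with Step 2, this proves consistency of the variance estimator.

It remains to show that $\Omega$ is nonsingular. We have $\mathbb E\mathbf g=-\Psi(d)=0$, so $c^T\Omega c=0$ implies $\mathbb E_ic^T\mathbf g=0$ almost surely. Given $U$, with positive probability the first patient has profile $1$ and all the others have profile $0$. Given that event and $(U,O_{i1})$, the terms of the pair sum are i.i.d. and add to zero, so each is zero.

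For two survivors and almost every $(y,y')\in\mathbb R^{2K}$, it follows that
$$\sum_k\frac{\chi_k(\bar y_k,\bar y_k')}{q_{1k}(\bar y_k)q_{0k}(\bar y'_k)}=\alpha(y)+\alpha'(y').$$
Here $\chi_k$ is the combination, with coefficients $c$, of the month-$k$ test kernels in (3) at $b=d$. The functions $\alpha,\alpha'$ collect the last two terms of (4).

All test functions have compact support. Taking $y_1$ large gives $\alpha'=0$, and taking $y_1'$ large gives $\alpha=0$. Taking $y_2$ large then gives $\chi_1=0$, and continuing gives $\chi_k=0$ for every $k$. Linear independence of the $w_{kl}$ forces $c=0$. ∎

### S4 Proofs of Theorems 3 and 4

Let $f_k$ be the marginal of $f$ on its first $k$ coordinates. The next lemma uses Kotlarski's repeated-measurement argument [23,24].

**Lemma 2.** *Suppose an additive model has $f_1$ with a moment generating function finite near zero. Every equivalent additive model has $\tilde\mu_1=\mu_1$ and $\tilde f_1=f_1$. For every $k$, every $x$, and every $\theta$ in the support of the true hospital effect, it also satisfies*
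$$\tilde\Lambda_k(y,x)\tilde f_k\{y-\bar{\tilde\mu}_k(x)-\theta\mathbf 1\}=\Lambda_k(y,x)f_k\{y-\bar\mu_k(x)-\theta\mathbf 1\}\quad\text{for a.e. }y. \tag{10}$$
*Conversely, (10) implies equivalence if the law of $(U,\theta,X)$ is unchanged.*

*Proof.* Mean baseline differences within a hospital identify $\mu_1$. Put $Z_j=Y_{ij1}-\mu_1(X_{ij})$, and let $\varphi$ be the characteristic function of $f_1$. The pair $(Z_1,Z_2)$ has characteristic function $\varphi_\theta(s+t)\varphi(s)\varphi(t)$.

Near zero, $\ell=\log(\tilde\varphi/\varphi)$ therefore satisfies $\ell(s+t)=\ell(s)+\ell(t)$. Both residuals have mean zero, so $\ell'(0)=0$ and $\ell$ vanishes near zero. Thus $\tilde f_1$ has all the moments of $f_1$. These determine $f_1$, so $\tilde f_1=f_1$.

For bounded $g$,
$$E\{g(O_{i1})\exp(\mathrm isZ_2)\}=\varphi(s)E\{g(O_{i1})\exp(\mathrm is\theta)\}.$$
The analytic function $\varphi$ has isolated zeros, so the two models give the same law of $(\theta,O_{i1})$. By (iii), (10) holds for almost every $\theta$. Both sides are continuous in $\theta$ as elements of $L^1$, which extends (10) to the support. The converse follows as in S2. ∎

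Fix $x$ and an equivalent additive model. Put
$$b=\tilde\mu(x)-\mu(x),\qquad H(e)=\tilde f(e-b)/f(e).$$
Then $Hf$ is a density with mean $b$ and first marginal $f_1$. By (10),
$$H\{y-\mu(x)-\theta\mathbf 1\}=\Lambda_K(y,x)/\tilde\Lambda_K(y,x)\ge\Lambda_K(y,x). \tag{11}$$
The middle expression is free of $\theta$. If two support points differ by $\delta$, it follows that $H(e+\delta\mathbf 1)=H(e)$ almost everywhere.

**Proof of Theorem 3.** Fix a support point $\theta$, and let $\delta\ne0$ be its difference from another. Periodicity and (11) give
$$H(e)\ge\sup_{j\in\mathbb Z}\Lambda_K\{e+\mu(x)+(\theta+j\delta)\mathbf 1,\,x\}=1\quad\text{a.e.}$$
Since $\int Hf=1$, we have $H=1$ almost everywhere. Hence $b=0$ and $\tilde f=f$, and (10) gives $\tilde\Lambda_k=\Lambda_k$ for all $k$. ∎

**Proof of Theorem 4.** For $\epsilon\sim f$, put
$$s=\sigma\sqrt{1-\rho^2},\qquad a=\frac{(1-\rho)\epsilon_1}{s},\qquad \xi=\frac{\epsilon_2-\rho\epsilon_1}{s},\qquad c=\frac{(1-\rho)\delta}{s},\qquad v=\frac{1-\rho}{1+\rho}.$$
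Then $a\sim\mathcal N(0,v)$ and $\xi\sim\mathcal N(0,1)$ are independent. Adding $\delta\mathbf 1$ to $\epsilon$ adds $c$ to both. Also,
$$c^2\le v\le1,\qquad \omega=\frac{\pi s}{c}\exp\Big\{-\frac{\pi^2(1+v)}{2c^2}\Big\}.$$
If $E(H\mid a)=1$, the density $Hf$ has mean $(0,b_2)$ with $b_2=sE(\xi H)$.

*Lower bound.* For $|\alpha|\le\eta$, take
$$H=1+\alpha\cos(\pi a/c)\sin(\pi\xi/c).$$
Adding $\delta\mathbf 1$ reverses the sign of both factors, so $H$ is periodic. Moreover, $H\ge1-\eta$, $E(H\mid a)=1$, and $sE(\xi H)=\alpha\omega$. Set
$$b=(0,\alpha\omega),\qquad\tilde f(e)=(Hf)(e+b),\qquad\tilde\mu=\mu+b,\qquad\tilde\lambda_2(y,x)=\frac{\lambda_2(y,x)}{H\{y-\mu(x)-\theta\mathbf 1\}}.$$
The function $\tilde\lambda_2$ is the same for both values of $\theta$ and lies in $(0,1]$. Equation (10) holds, so $\alpha\omega\in\mathcal I$.

If $\theta$ is constant, no periodicity is needed. The choice $H=1-\eta+\eta\exp(\alpha\xi-\alpha^2/2)$ gives $b_2=s\eta\alpha$ for every real $\alpha$.

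*Upper bound.* Take any equivalent additive model, and write its $H$ for profile $0$ in the coordinates $(a,z)$, where $z=a-\xi$. After a change on a null set, $H$ is $c$-periodic in $a$. Let $\phi_v$ be the $\mathcal N(0,v)$ density. For $u\in[0,c)$, define
$$F_u(\zeta)=\int H(u,z)\phi_1(z-\zeta)\,dz .$$
For almost every $u$, the identity $E(H\mid a)=1$ gives $F_u(u+jc)=1$ for all $j\in\mathbb Z$. The Laplace transform $\exp(\zeta^2/2)F_u(\zeta)$ is then finite on the real line, so $F_u$ is entire. Differentiating gives
$$b_2=-s\int_0^c\sum_j\phi_v(u+jc)F_u'(u+jc)\,du. \tag{12}$$

For real $t$, the function $\log F_u(t)+t^2/2$ is convex. Interpolating between consecutive points $u+jc$ gives $F_u(t)\le\exp(c^2/8)$. Consequently,
$$|F_u(t+\mathrm i\tau)|\le\exp(\tau^2/2+c^2/8).$$

Let $\psi(\zeta)=\sin\{\pi(\zeta-u)/c\}$. We have $|\psi(t+\mathrm i\tau)|\ge\sinh(\pi|\tau|/c)$, and $|\psi|\ge1$ on the vertical lines midway between its zeros. The function $Q=(F_u-1)/\psi$ is entire. The maximum principle on the rectangles between those lines shows that $Q$ is bounded on the strip $|\tau|\le\pi/c$. The three-lines theorem then gives, throughout this strip,
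$$|Q|\le Q_*:=\frac{\exp\{\pi^2/(2c^2)+c^2/8\}+1}{\sinh(\pi^2/c^2)} .$$

The $j$th summand in (12) is $(\pi/c)^2$ times the residue of $\phi_vQ/\psi$ at $u+jc$. Sum these residues by integrating along the lines $\tau=\pm\pi v/c$, which lie in the strip because $v\le1$. The vertical sides, taken midway between zeros, contribute nothing in the limit. Since $\int|\phi_v(t+\mathrm i\tau)|\,dt=\exp\{\tau^2/(2v)\}$,
$$\Big|\sum_j\phi_v(u+jc)F_u'(u+jc)\Big|\le\frac{\pi}{c^2}\,Q_*\,\frac{\exp\{\pi^2v/(2c^2)\}}{\sinh(\pi^2v/c^2)} .$$
Substituting into (12) and using $c^2\le v\le1$,
$$|b_2|\le4\omega\,\frac{\exp(1/8)+\exp(-\pi^2/2)}{\{1-\exp(-2\pi^2)\}^2}<5\omega. \qquad∎$$
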